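# How many discoveries survive pruning in weighted conformalized selection?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted conformalized selection controls the false discovery rate (FDR) under covariate shift by forming a preliminary selection and then pruning it. Its guarantee holds for any number $m$ of candidates and any number $n$ of calibration points. We ask how large $m$ can be before pruning destroys the selection. Under a regularity condition at the selection threshold, the three pruning rules of Jin and Candès give three different answers. Deterministic pruning breaks down at $m\asymp n$, heterogeneous pruning at $m\asymp n^2$, and homogeneous pruning never does. We find the limiting probability that deterministic pruning returns nothing, and the limit law of the number of discoveries kept by heterogeneous pruning. With positive probability this number stays of order $n^2$ however large the library is, unless borderline candidates have stochastically smaller weights than selected ones. In some examples its power tends to zero while the Benjamini–Hochberg procedure finds half of all signals. We also show that giving up a fraction $(\log n)/n$ of the error budget removes the need for randomization.

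## 1 Introduction

In prediction-assisted screening, labels are expensive and candidates are cheap. A laboratory may assay a thousand compounds and then score many millions. When the assayed compounds are not representative of the library, weighted conformalized selection (WCS) [JC23] produces a shortlist with finite-sample FDR control. The simpler alternative, the Benjamini–Hochberg (BH) procedure on weighted conformal p-values, can exceed its nominal level [Lim26].

WCS pays for its guarantee with a pruning step. One would expect a larger library to yield proportionally more discoveries. This paper shows that pruning can prevent this, and determines when.

### 1.1 Selection from a large library

The calibration data $(X_i,Y_i)_{i\le n}$ are i.i.d. from $P$. The candidates have distribution $Q$, where $dQ/dP=w(x)\in(0,M]$. We wish to select those whose unobserved outcome exceeds a threshold $c_{n+j}$, with FDR at most $q\in(0,1)$. The candidates and their thresholds are i.i.d. and independent of the calibration data. For a score $V(x,y)$ that is nondecreasing in $y$, write

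$$V_i=V(X_i,Y_i),\quad w_i=w(X_i),\qquad T_j=V(X_{n+j},c_{n+j}),\quad u_j=w(X_{n+j}).$$

We assume that the test scores have a continuous distribution, and label candidates by rank, so that $T_1<\dots<T_m$. Put $W=\sum_i w_i$ and $A(t)=\sum_i w_i\mathbf 1\{V_i<t\}$. WCS uses the p-values

$$p_j=\frac{A(T_j)+u_j}{W+u_j},\qquad p^{(j)}_l=\frac{A(T_l)+u_j\mathbf 1\{T_j<T_l\}}{W+u_j}\quad(l\ne j).$$

Let $k_j$ be the number of rejections made by BH at level $q$ on $\{p_l^{(j)}\}_{l\neq j}$ together with a zero. The first-step set and its size are

$$\mathcal R^{(1)}=\{j:p_j\le qk_j/m\},\qquad r=|\mathcal R^{(1)}|.$$

Pruning returns $\{j\in\mathcal R^{(1)}:\xi_jk_j\le k^*\}$, a set of size

$$k^*=\max\big\{k\ge0:\#\{j\in\mathcal R^{(1)}:\xi_jk_j\le k\}\ge k\big\}.$$

The multipliers $\xi_j$ are all equal to one for $\mathcal R_{\rm dtm}$, all equal to a single uniform variable for $\mathcal R_{\rm homo}$, and independent uniforms for $\mathcal R_{\rm hete}$. All three rules control the FDR because, as proved in [JC23, §3.2],

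$$\mathbb E\big[\mathbf 1\{j\in\mathcal R^{(1)},\ j\text{ is null}\}/k_j\big]\le q/m \tag{1}$$

for each candidate in its original labelling.

### 1.2 Preview of results

**Three scales.** The range of library sizes for which pruning is harmless depends on the rule.

| Rule | Keeps almost all of $\mathcal R^{(1)}$ if | For larger libraries, with positive probability |
|---|---|---|
| deterministic | $m\ll n$ | keeps nothing |
| heterogeneous | $m\ll n^2$ | keeps only order $n^2$ candidates |
| homogeneous | always | — |

Theorems 3.4 and 3.5 give the conditions on the weights under which the last column applies.

**A capacity law.** When $m\gg n$, we prove that

$$\frac1{|\mathcal R_{\rm hete}|}\approx\frac1{|\mathcal R^{(1)}|}+\frac{\Delta_+^2}{n^2\tau^2Z^2}.$$

Here $\tau$ is the limiting fraction of candidates selected by BH, and $Z$ is standard normal. The independent variable $\Delta$ compares the weights of borderline candidates with those of selected ones. Whenever $\Delta>0$, the calibration set caps the number of discoveries. This occurs in the natural design where promising compounds are preferentially assayed.

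**A deterministic remedy.** Running the first step at level $q(1-(\log n)/n)$ gives a nonrandomized procedure with finite-sample FDR control. It is asymptotically equivalent to BH for every growth rate of $m$.

### 1.3 Related work

Jin and Candès [JC23] prove that all three rules agree asymptotically with BH when $m$ is fixed. For $m,n\to\infty$ they prove this for $\mathcal R_{\rm homo}$ and leave the other two rules open. In their experiments $\mathcal R_{\rm hete}$ is close to $\mathcal R_{\rm homo}$, while $\mathcal R_{\rm dtm}$ is often empty. Our theorems account for both observations and show that the first does not extend to large libraries. Hennhöfer and Preisach [HP26] study a different loss of power, caused by small effective sample sizes.

Heterogeneous pruning comes from conditional calibration [FL22]. The three rules are the e-BH procedure [WR22] and its randomizations U-eBH and J-eBH [XR23], applied to suitable e-values. Xu and Ramdas compare the two randomizations by simulation. Bose and Bartroff [BB26] find an optimal randomization for given e-values; see also [BR26]. Lee and Ren [LR24] improve on deterministic pruning by boosting, and our Lemma 2.1 is close to their threshold description of weighted conformal e-values. To our knowledge, none of these works gives a limit law for the amount pruned or identifies the scales above.

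Several of our tools are classical. Below a critical level, BH makes boundedly many rejections [FR01, Chi07]. Its backward martingale is from [STS04]. The law $Z^2/(Z^2+x^2)$, which appears in Theorem 3.4, is familiar from the additive coalescent [AP98]. The main new step is to resolve the WCS threshold down to individual calibration points. This reveals how far from critical the pruning step is.

## 2 Pruning in finite samples

The counts $k_j$ of selected candidates depend on $j$ only through the weight. For $u\in[0,M]$, define the nonincreasing function

$$K(u)=\max\Big\{k\le m:\frac{A(T_k)+u}{W+u}\le\frac{qk}{m}\Big\},\qquad\max\varnothing=0.$$

Let $\mathcal R_{\rm BH}$ be the output of BH on $p_1,\dots,p_m$.

**Lemma 2.1.** *We have $j\in\mathcal R^{(1)}$ if and only if $j\le K(u_j)$, and in that case $k_j=K(u_j)$. Both $\mathcal R^{(1)}$ and $\mathcal R_{\rm BH}$ contain $\{1,\dots,K(M)\}$ and are contained in $\{1,\dots,K(0)\}$.*

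The behavior of heterogeneous pruning is governed by a single statistic,

$$\sigma=\sum_{j\in\mathcal R^{(1)}}\frac1{k_j}.$$

It is $q$ times the average of the e-values $e_j=m\mathbf 1\{j\in\mathcal R^{(1)}\}/(qk_j)$. With constant weights, $\sigma=1$ whenever $r\ge1$.

**Proposition 2.2.** *Condition on the data and suppose $r\ge1$.*

1. *$\mathcal R_{\rm dtm}=\{1,\dots,k\}$ for the largest $k\geq 0$ such that $j\le K(u_j)\le k$ for all $j\le k$.*
2. *$\mathbb P(\mathcal R_{\rm homo}\ne\mathcal R^{(1)})\le1-K(M)/K(0)$.*
3. *If $\sigma<1$, then for every integer $k\ge1$,*
$$\mathbb P(|\mathcal R_{\rm hete}|\ge k)\le e^{-k(1-\sigma)^2/2},\qquad\text{and hence}\qquad\mathbb E|\mathcal R_{\rm hete}|\le\frac2{(1-\sigma)^2}.$$
*The same bounds hold for e-BH applied to any independent variables $e_j'\ge0$ with $\mathbb Ee_j'\le e_j$.*

The proofs are in Appendix A. The bound in part 3 does not involve $m$, and it can be computed before pruning. Its last sentence shows that rounding the e-values independently in some other way cannot avoid the cap.

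## 3 The asymptotic cost of pruning

### 3.1 The selection boundary

Throughout this section $m,n\to\infty$, and the distributions are fixed. Applying the c.d.f. of the test score to all scores almost surely leaves WCS unchanged. We therefore take the test score $T$ to be uniform on $[0,1]$, and set $F(t)=\mathbb E[w_1\mathbf 1\{V_1<t\}]$.

**Definition 3.1.** A score–weight pair $(V,w)$ is *regular at $\tau$* if, for $v$ near $\tau$,

$$\mathbb P(V\in dv,\ w\in\cdot\,)=dv\int\varphi(v,\eta)\,\mathbf 1\{\psi(v,\eta)\in\cdot\,\}\,\pi(d\eta).$$

Here $\pi$ is a finite measure on some space of labels, $\varphi(\tau,\cdot)=1$, and $\varphi>0$ and $\psi\in(0,M]$ are Lipschitz in $v$, uniformly in $\eta$. The *boundary measure* of the pair is the image of $\pi$ under $\psi(\tau,\cdot)$.

For scores with a positive Lipschitz density, this covers weights that are Lipschitz functions of the score. It also covers finitely many weight values whose probabilities are positive and Lipschitz in the score.

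**Assumption 3.2.** There is $\tau\in(0,1)$ with $F(\tau)=q\tau$ and $F(t)>qt$ on $(\tau,1]$. The calibration and test pairs are regular at $\tau$, with boundary measures $\nu$ and $\mu_{\rm bd}$. Finally, $f:=F'(\tau)=\int w\,\nu(dw)>q$.

The probability measure $\mu_{\rm bd}$ describes the weights of borderline candidates. Let $\mu_{\rm in}$ be the law of a test weight given $T<\tau$, which describes selected candidates. Put

$$a=\min\operatorname{supp}\mu_{\rm in},\qquad b=\max\operatorname{supp}\mu_{\rm bd},\qquad\kappa=1-q\tau.$$

Our limits are functionals of one compound Poisson process. Let $(s_i,x_i)$ be a Poisson process on $(0,\infty)\times(0,M]$ with intensity $ds\otimes\nu$, and set

$$\Lambda(s)=\sum_{s_i\le s}x_i-qs .$$

Let $\Phi$ be the positive root of $q\Phi=\int(1-e^{-\Phi w})\,\nu(dw)$. Take $H\geq 0$ independent of $\Lambda$, with

$$\mathbb P(H>x)=\frac1{f-q}\int\Big[(w-x)_+-\frac{1-e^{-\Phi(w-x)_+}}{\Phi}\Big]\nu(dw). \tag{2}$$

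This is the limiting overshoot of $\Lambda$ above a high level (Lemma B.1). Define

$$D(u)=\inf\{s\ge0:H+\Lambda(s)\ge\kappa u\},\qquad\Delta=\int D\,d\mu_{\rm bd}-\int D\,d\mu_{\rm in}.$$

**Proposition 3.3.** *Under Assumption 3.2, the following hold.*

1. *$K(u)/m\to\tau$ in probability, uniformly in $u$, and $K(0)-K(M)=O_P(m/n)$. This remains true at levels $q_n\le q$ with $q-q_n=O(n^{-1/2})$.*
2. *If $m/n\to\infty$, then jointly in distribution*
$$n(1-\sigma)\Rightarrow\Delta/\tau,\qquad\mathbf 1\{\mathcal R_{\rm dtm}=\mathcal R^{(1)}\}\Rightarrow\mathbf 1\{D(a)=D(b)\},\qquad\mathbf 1\{\mathcal R_{\rm dtm}=\varnothing\}\Rightarrow\mathbf 1\{D(a)<D(b)\}.$$

The proof, in Appendix B, has three parts.

- *First passage.* If we scan the scores downward, $K(u)$ is determined by the first time one process exceeds $W+u$.
- *Decoupling.* The total weight $W$ involves points not yet scanned. We replace it by a variable known in advance, with error $o_P(1)$.
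- *Renewal.* Near the passage time, the process looks like $\Lambda$. Renewal theory then gives $K(0)-K(u)\approx(m/n)D(u)$.

By part 1 and Lemma 2.1, $\mathcal R^{(1)}$ and $\mathcal R_{\rm BH}$ have size $(\tau+o_P(1))m$ and differ in $O_P(m/n)$ elements. Comparing a pruned set with either one is therefore equivalent to first order.

### 3.2 Heterogeneous and deterministic pruning

The remaining results of this section are proved in Appendix C. We write $\mu_{\rm bd}\preceq\mu_{\rm in}$ if $\mu_{\rm bd}((y,M])\le\mu_{\rm in}((y,M])$ for all $y$.

**Theorem 3.4.** *Suppose Assumption 3.2 holds, and let $Z\sim N(0,1)$ be independent of $\Delta$.*

1. *If $m=o(n^2)$, then $|\mathcal R_{\rm hete}|/r\to1$ in probability.*
2. *If $m/n\to\infty$, then*
$$n^2\Big(\frac1{|\mathcal R_{\rm hete}|}-\frac1r\Big)\Rightarrow\frac{\Delta_+^2}{\tau^2Z^2}.$$
*In particular, if $m/n^2\to\lambda\in(0,\infty)$, then*
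$$\frac{|\mathcal R_{\rm hete}|}r\Rightarrow\frac{Z^2}{Z^2+\lambda\Delta_+^2/\tau}.$$
3. *$\mathbb P(\Delta>0)=0$ if and only if $\mu_{\rm bd}\preceq\mu_{\rm in}$. Moreover,*
$$\mathbb E\Delta=\frac{\kappa}{f-q}\Big(\int u\,d\mu_{\rm bd}-\int u\,d\mu_{\rm in}\Big).$$

Thus, unless $\mu_{\rm bd}\preceq\mu_{\rm in}$, heterogeneous pruning is asymptotically equivalent to BH *if and only if* $m=o(n^2)$. When $\mu_{\rm bd}\preceq\mu_{\rm in}$, equivalence holds for all $m=O(n^2)$. For still larger $m$, the theorem then says only that $|\mathcal R_{\rm hete}|/n^2\to\infty$.

**Theorem 3.5.** *Suppose Assumption 3.2 holds.*

1. *If $m=o(n)$, then $\mathbb P(\mathcal R_{\rm dtm}=\mathcal R^{(1)}=\mathcal R_{\rm BH})\to1$.*
2. *Suppose $m/n\to c\in(0,\infty)$, $a<b$, and $\operatorname{supp}\nu\cup\{q/c\}$ lies in no lattice $d\mathbb Z$. Then $\liminf\mathbb P(\mathcal R_{\rm dtm}=\varnothing)>0$.*
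3. *If $m/n\to\infty$, then $\mathbb P(\mathcal R_{\rm dtm}=\mathcal R^{(1)})\to\theta$ and $\mathbb P(\mathcal R_{\rm dtm}=\varnothing)\to1-\theta$, where*
$$\theta=\mathbb P\big(H>\kappa(b-a)\big)$$
*is given by (2).*

The lattice condition excludes at most countably many $c$, and none if $\nu$ has no atoms. We have $\theta=1$ only if $a=b$, that is, only if all borderline candidates carry the smallest weight found among the selected.

When borderline candidates are heavier than selected ones, the two theorems combine.

**Corollary 3.6.** *Suppose Assumption 3.2 holds, $\mu_{\rm in}((b,M])=0$, and $\mu_{\rm bd}((y,M])>\mu_{\rm in}((y,M])$ for all $y\in(a,b)$. If $m/n\to\infty$, then*

$$|\mathcal R_{\rm hete}\setminus\mathcal R_{\rm dtm}|=O_P(n^2).$$

For $m\gg n^2$, independent randomization then gains no asymptotic power over no randomization at all.

### 3.3 Rules that work for every library size

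Fix $\varepsilon_n\in(0,1)$ and run the first step of WCS at level $(1-\varepsilon_n)q$. Let $\mathcal R_{\rm mar}$ be the entire resulting set if its size is at least $(1-\varepsilon_n)k_j$ for each of its members $j$. Otherwise let $\mathcal R_{\rm mar}$ be empty. Building e-values at a level below the final one is a known device [RB24, BERS23]. The point here is how small the margin can be.

**Proposition 3.7.** *$\mathcal R_{\rm mar}$ has FDR at most $q$ in finite samples. Under Assumption 3.2, the following hold for every growth rate of $m$.*

1. *$\mathbb P(\mathcal R_{\rm homo}\ne\mathcal R^{(1)}\mid\text{data})=O_P(1/n)$.*
2. *If $n\varepsilon_n\to\infty$ and $\varepsilon_n=O(n^{-1/2})$, then with probability tending to one $\mathcal R_{\rm mar}$ is its entire first-step set. It differs from the level-$q$ set $\mathcal R_{\rm BH}$ in $o_P(m)$ elements.*

## 4 Application to screening designs

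We evaluate the limits in two models. In both, $q=0.1$, the thresholds are zero, and $T=X$ is uniform on $[0,1]$ under $Q$. The weight increases with $x$, so candidates with promising scores are overrepresented in the calibration set. The drug discovery experiments of [JC23, §4] also favor promising candidates. Here $\mu_{\rm bd}=\delta_b$, and Corollary 3.6 applies. The numbers below come from the formulas, not from simulation.

### 4.1 Binary activity

Let $Y\in\{0,1\}$ with $\mathbb P(Y=0\mid X=x)=x$. Take $V(x,y)=x+2y$ and $w(x)\propto32^x$. Then $F(t)=t^2/2$, so $\tau=f=0.2$ and $\kappa=0.98$. The weights of selected candidates vary only by a factor $b/a=2$.

We have $\nu=(f/b)\delta_b$, and $z=\Phi b$ solves $z=2(1-e^{-z})$, so $z\approx1.594$. With $y=1-\kappa/2=0.51$, formula (2) gives

$$\theta=2\Big(y-\frac{1-e^{-zy}}z\Big)\approx0.32.$$

BH and homogeneous pruning have limiting power $0.36$. Heterogeneous pruning matches this for $m\ll n^2$. For $m\gg n^2$ its power falls to $0.36\,\theta\approx0.12$.

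The constant in front of $n^2$ is small. Theorem 3.4 gives $\mathbb E\Delta\approx1.53$, so $\mathbb E[\Delta\mid\Delta>0]\approx2.25$. At $\Delta=2.25$ and $Z=1$, the cap $n^2\tau^2Z^2/\Delta^2$ is about $n^2/127$. As a rough guide, with $n=1000$ the first-step set reaches this size at $m\approx40{,}000$.

### 4.2 Complete loss of power

Take $V(x,y)=x+y$ and $w(x)\propto e^{2x}$. Given $X=x$, let $X+Y$ have density $2v$ on $[0,1]$ if $x\le1/5$, and be uniform on $[1,2]$ otherwise. Then $F(t)=t^2/5$, so $\tau=1/2$, $f=0.2$ and $\kappa=0.95$.

The largest point in the support of $\nu$ is $e^{0.4}a<1.5a$, whereas $\kappa(b-a)=0.95(e-1)a>1.6a$. Hence $\theta=0$, and $|\mathcal R_{\rm hete}|=O_P(n^2)$ whenever $m\gg n$. For $m\gg n^2$, heterogeneous and deterministic pruning both have power tending to zero. BH, $\mathcal R_{\rm homo}$ and $\mathcal R_{\rm mar}$ find about half of all signals.

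## Appendix A. Proofs of the finite-sample results

Write $\alpha_k=qk/m$.

**Proof of Lemma 2.1.** Fix $j$ and put $\bar p_k=(A(T_k)+u_j)/(W+u_j)$. This is nondecreasing in $k$, and $\bar p_j=p_j$. In the list that defines $k_j$, the $k$-th smallest entry is at most $\bar p_j$ for $k\le j$, and equals $\bar p_k$ for $k>j$.

If $j\le K(u_j)$, it follows that $k_j=K(u_j)$ and $p_j\le\bar p_{k_j}\le\alpha_{k_j}$. Conversely, suppose $p_j\le\alpha_{k_j}$. If $k_j>j$, then $\bar p_{k_j}\le\alpha_{k_j}$. If $k_j\le j$, then $\bar p_j\le\alpha_j$. Either way $K(u_j)\ge j$.

The inclusions for $\mathcal R^{(1)}$ follow from the monotonicity of $K$. Every $j\le K(M)$ has $p_j\le\alpha_{K(M)}$, so BH rejects it. If BH makes $k\geq 1$ rejections, the largest rejected rank $l$ satisfies $l\ge k$ and $A(T_l)/W\le p_l\le\alpha_l$. Hence $l\le K(0)$. ∎

**Proof of Proposition 2.2.** For part 1, every $j\in\mathcal R^{(1)}$ with $k_j\le k$ has $j\le k$. There are therefore $k$ such candidates exactly when $j\le K(u_j)\le k$ for all $j\le k$. We record a consequence for later use:

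$$\text{if } j\le K(M),\ l\le K(u_j)\text{ and }l\notin\mathcal R^{(1)},\text{ then }\mathcal R_{\rm dtm}=\varnothing. \tag{3}$$

Indeed, if $\mathcal R_{\rm dtm}=\{1,\dots,k\}$ with $k\ge1$, then $k\ge K(u_1)\ge j$. So $k\ge K(u_j)\ge l$, which contradicts $l\notin\mathcal R^{(1)}$.

For part 2, nothing is pruned if the common multiplier is at most $K(M)/K(0)$, because $r\ge K(M)$ and $k_j\le K(0)$.

For part 3, define for real $y>0$

$$J(y)=\sum_{j\in\mathcal R^{(1)}}\mathbf 1\{\xi_jk_j<y\},\qquad\mathcal M(y)=\sum_{j\in\mathcal R^{(1)}}\frac{\mathbf 1\{\xi_jk_j<y\}}{y\wedge k_j}\ \ge\ \frac{J(y)}y. \tag{4}$$

Since $J$ is integer-valued and nondecreasing, $|\mathcal R_{\rm hete}|$ is almost surely the largest $y$ with $J(y)\ge y$, or zero if there is none. As $y$ decreases, the summands of $\mathcal M$ are independent martingales with means $1/k_j$.

For $\beta>0$, the $j$-th summand at $y=k$ satisfies

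$$\mathbb Ee^{\beta\mathcal M_j(k)}\le\exp\{(k/k_j)(e^{\beta/k}-1)\}.$$

This follows from the Bernoulli formula if $k_j\ge k$, and from $\beta/k\le e^{\beta/k}-1$ otherwise. Doob's inequality with $\beta=k\log(1/\sigma)$ gives

$$\mathbb P(|\mathcal R_{\rm hete}|\ge k)\le\mathbb P\Big(\sup_{y\ge k}\mathcal M(y)\ge1\Big)\le(\sigma e^{1-\sigma})^k\le e^{-k(1-\sigma)^2/2}.$$

Summing over $k$ bounds the mean.

Finally, if e-BH makes $l\ge k$ rejections from $(e_j')$, each rejected index has $qe_j'/m\ge1/l$. Hence $\sum_j\min(qe_j'/m,1/k)\ge1$. The terms are independent, lie in $[0,1/k]$ and have total mean at most $\sigma$. The same Chernoff bound applies. ∎

## Appendix B. Local analysis of the threshold

We write "w.h.p." for "with probability tending to one".

### B.1 The overshoot

We use the renewal theorem in the following form [Asm03, Chapters V and VII]. Let the gaps of a renewal process be distributed as a bounded, positive, nonlattice variable $G$. Then the overshoot above level $x$ converges in law, as $x\to\infty$, to the stationary delay, whose density is $\mathbb P(G>\cdot)/\mathbb EG$. If $G$ has a density, the convergence is in total variation.

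**Lemma B.1.** *The record values of $\Lambda$ form a renewal process. Its gaps are bounded and have a density, and its stationary delay has the law (2).*

*Proof.* This is a standard ladder-height computation. The process drifts to $+\infty$ because $f>q$. The renewal property is the strong Markov property.

Optional stopping of $e^{-\Phi\Lambda}$ shows that $\Lambda$ reaches $-y$ with probability $e^{-\Phi y}$. By time reversal, the expected time spent in $-dy$ before the first record equals the expected time spent there at a running minimum. This is $q^{-1}e^{-\Phi y}\,dy$. A gap $G$ therefore satisfies

$$\mathbb P(G>x)=\frac1q\int_0^\infty e^{-\Phi y}\,\nu((x+y,M])\,dy=\frac1{q\Phi}\int\big(1-e^{-\Phi(w-x)_+}\big)\,\nu(dw).$$

This tail is absolutely continuous, and $\mathbb EG=(f-q)/(q\Phi)$. Integrating it gives (2). ∎

### B.2 Proof of Proposition 3.3(1)

Passing to subsequences, we may assume that $m/n\to c\in[0,\infty]$, and that either $m\le n^{9/10}$ throughout or $m>n^{9/10}$ throughout.

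**Step 1: a first-passage representation.** Put

$$N(t)=\#\{j:T_j<t\},\quad\alpha(t)=\frac{qN(t)}m,\quad B(t)=W-A(t),\quad\Gamma(t)=\frac{B(t)}{1-\alpha(t)}.$$

The value $\Gamma(t)$ depends only on points with score at least $t$. Rank $k$ satisfies the inequality defining $K(u)$ if and only if $B(T_k)/(1-\alpha_k)\ge W+u$. The left side is the maximum of $\Gamma$ on $(T_k,T_{k+1}]$, attained just to the right of $T_k$. Hence, when $K(u)\ge1$,

$$K(u)=N(t(u)),\qquad t(u)=\max\{t\le1:\Gamma(t)\ge W+u\}.$$

By Donsker's theorem, uniformly in $t$,

$$(1-\alpha(t))(\Gamma(t)-W)=\alpha(t)W-A(t)=n(qt-F(t))+O_P\big(n/\sqrt{m\wedge n}\big).$$

The function $F(t)-qt$ is lower semicontinuous, is positive on $(\tau,1]$, and has positive derivative at $\tau$. So there is $\gamma>0$ such that, whenever $h\to0$ and $h\sqrt{m\wedge n}\to\infty$, w.h.p.

$$\sup_{t\ge\tau+h/2}\Gamma(t)\le W-\gamma nh,\qquad\Gamma(\tau-h/2)\ge W+\gamma nh. \tag{5}$$

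Thus $|t(u)-\tau|\le h/2$ for all $u\in[0,M]$, and $K(u)/m\to\tau$ uniformly.

**Step 2: the case $m\le n^{9/10}$.** Let $x_k=\max\{t\le1:A(t)\le\alpha_kW\}$, which is nondecreasing in $k$. Then $K(0)=\max\{k:T_k\le x_k\}$. Step 1 and $F'(\tau)>0$ give $x_{K(0)}\to\tau$ in probability.

The event $\{K(0)=k\}$ says that exactly $k$ test scores are at most $x_k$, and that fewer than $l$ are at most $x_l$ for every $l>k$. Given this event and the calibration data, $T_k$ is therefore the maximum of $k$ independent uniforms on $[0,x_k]$. Take $d=n^{-19/20}$. Since $md\to0$, w.h.p. $T_{K(0)}\le x_{K(0)}-d$.

In a fixed small neighborhood of $\tau$, an interval of length $d/2$ has expected calibration weight of order $n^{1/20}$. By a Chernoff bound and a union bound over a grid, w.h.p. every interval of length $d$ there has weight greater than $M$. With $k=K(0)$ we obtain

$$A(T_k)+M\le A(x_k)\le\alpha_k(W+M).$$

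So $K(M)=K(0)$ w.h.p.

**Step 3: decoupling the total weight.** From now on $m>n^{9/10}$. Let $h=n^{-2/5}$ and $I=[\tau-h,\tau+h]$, so that (5) holds.

Attach to each calibration point with score in $I$ its label $\eta_i$ from Definition 3.1. On this window, replace the density $\varphi=1+O(h)$ by its average over scores and labels. The squared Hellinger distance between the original and modified samples is $O(nh^3)\to0$. It therefore suffices to treat the modified model. There, scores in $I$ are uniform and independent of their labels.

Let $\mathcal G$ be generated by the calibration points outside $I$, together with the indices and labels of those inside. Put $\widehat W=\mathbb E[W\mid\mathcal G]$. Given $\mathcal G$, the weights inside $I$ are independent and each ranges over an interval of length $O(h)$. Hence

$$\mathbb E(W-\widehat W)^2=O(nh^3)\to0.$$

**Step 4: stopping just before the passage.** Let $\mathcal F_t$ be generated by $\mathcal G$ and all calibration and test points with score at least $t$. Fix a large constant $L$ and define

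$$S=\max\{t\le1:\Gamma(t)\ge\widehat W-L\}.$$

This is a stopping time as $t$ decreases. By (5), w.h.p. $|S-\tau|\le h/2$ and $t(0)\le S$. As $t$ decreases through $I$, the upward jumps of $\Gamma$ are at most $M/(1-q)$. Therefore

$$\ell_n:=\kappa\,(W-\Gamma(S))$$

differs by $o_P(1)$ from an $\mathcal F_S$-measurable variable with values in $[\kappa L-\kappa M/(1-q),\ \kappa L]$.

Given $\mathcal F_S$, the calibration scores in $[\tau-h,S)$ are i.i.d. uniform on that interval, with known labels. For every bounded continuous $g$, the uniform law of large numbers gives

$$\sup_{|t-\tau|\le h/2}\bigg|\frac1{n(t-\tau+h)}\sum_{i:\,V_i\in[\tau-h,t)}g(\psi(\tau,\eta_i))-\int g\,d\nu\bigg|\to0$$

in probability. Also $w_i=\psi(\tau,\eta_i)+O(h)$. By the Poisson limit theorem for independent rare points, the conditional law of

$$\sum_{V_i<S}\delta_{(n(S-V_i),\,w_i)}$$

converges in probability to that of a Poisson process with intensity $ds\otimes\nu$.

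The remaining $N(S)=(\tau+o_P(1))m$ test points are conditionally independent of these. They are i.i.d. from the test law given $T<S$. Consider

$$\Xi_n=\frac nm\sum_{T_j<S}\delta_{(n(S-T_j),\,u_j)}.$$

On compact sets, $\Xi_n$ converges to a limit $\Xi$, which is

- $ds\otimes\mu_{\rm bd}$ if $c=\infty$;
- $1/c$ times a Poisson process of intensity $c\,ds\otimes\mu_{\rm bd}$ if $0<c<\infty$;
- zero if $c=0$.

The limiting conditional laws are nonrandom. So along a further subsequence, $\ell_n$ converges jointly with both processes to a variable $\ell$ that is independent of their limits.

For $t<S$ we have the identity

$$\Gamma(t)-\Gamma(S)=\frac{B(t)-B(S)-q\,\Gamma(S)\,(N(S)-N(t))/m}{1-\alpha(t)}.$$

Here $\Gamma(S)/n\to1$, and $1-\alpha(t)\to\kappa$ uniformly on $I$. Consequently

$$\Lambda_n(s):=\kappa\big(\Gamma(S-s/n)-\Gamma(S)\big)\ \Rightarrow\ \Lambda^{(c)}(s):=\sum_{s_i\le s}x_i-q\,\Xi\big([0,s]\times[0,M]\big),$$

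and $\Lambda^{(\infty)}=\Lambda$. Moreover, $s_n(u):=n(S-t(u))$ is the first time that $\Lambda_n$ reaches or exceeds $\ell_n+\kappa u$.

Each $\Lambda^{(c)}$ drifts to $+\infty$, so $s_n(M)=O_P(1)$. It follows that

$$K(0)-K(M)\le(m/n)\,\Xi_n\big([0,s_n(M)]\times[0,M]\big)=O_P(m/n).$$

Replacing $q$ by $q_n$ changes $\alpha(t)W$ by $O_P(\sqrt n)$, which is absorbed in the error term of Step 1. The other steps use only $q_n\le q$ and $q_n\to q$. ∎

### B.3 Proof of Proposition 3.3(2)

Now $c=\infty$. By Skorokhod's representation, we may assume that the convergences above hold almost surely. We include among them the weak convergence of the empirical law of $\{u_j:T_j<\tau\}$ to $\mu_{\rm in}$.

Let $\varrho(x)$ be the first time that $\Lambda\ge x$, and put

$$D^\ell(u)=\varrho(\ell+\kappa u)-\varrho(\ell),\qquad\mathcal Y=\{y\in[0,M]:\ell+\kappa y\text{ is a record value of }\Lambda\}.$$

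Record values have continuous laws and are independent of $\ell$. So the finite set $\mathcal Y$ almost surely avoids $0,a,b,M$ and all atoms of $\mu_{\rm bd}$ and $\mu_{\rm in}$.

Only calibration points cause upward jumps of $\Lambda_n$. On any bounded time interval there are finitely many of these, and their times and the values of $\Lambda_n$ at them converge. Therefore, on each compact interval of weights that misses $\mathcal Y$, the function $s_n$ is eventually constant and converges to $\varrho(\ell+\kappa u)$. On such an interval $K$ is eventually constant too, and

$$D_n(u):=\frac nm\big(K(0)-K(u)\big)=\Xi_n\big((s_n(0),s_n(u)]\times[0,M]\big)\to D^\ell(u).$$

**The limit of $\sigma$.** Lemma 2.1 gives the exact identity

$$n(1-\sigma)=\frac m{K(0)}\bigg[\frac nm\big(K(0)-r\big)-\sum_{j\in\mathcal R^{(1)}}\frac{D_n(u_j)}{K(u_j)}\bigg].$$

A candidate of rank at most $K(0)$ lies outside $\mathcal R^{(1)}$ exactly when $t(u_j)\le T_j<t(0)$. So the first term in brackets equals

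$$\Xi_n\{(s,u):s_n(0)<s\le s_n(u)\},$$

which tends to $\int D^\ell\,d\mu_{\rm bd}$.

The set $\mathcal R^{(1)}$ differs from $\{j:T_j<\tau\}$ in $o(m)$ elements. Also $K/m\to\tau$ uniformly, and the $D_n$ are uniformly bounded. So the second term tends to $\int D^\ell\,d\mu_{\rm in}$. Hence

$$n(1-\sigma)\to\tau^{-1}\int D^\ell\,d(\mu_{\rm bd}-\mu_{\rm in}).$$

**Deterministic pruning.** For the test pair, $\psi(v,\eta)\ge a$ for almost every $(v,\eta)$ with $v$ just below $\tau$. By Lipschitz continuity, $\operatorname{supp}\mu_{\rm bd}\subseteq[a,b]$, and candidates with scores in $I$ have weights in $[a-O(h),\,b+O(h)]$. Candidates below $I$ have weights at least $a$ and ranks at most $K(M)$. Candidates above $I$ have ranks greater than $K(0)$.

Suppose $\mathcal Y\cap[a,b]=\varnothing$. Then $K$ eventually equals a constant $K^*$ on a neighborhood of $[a,b]$ in $[0,M]$. It follows that $\mathcal R^{(1)}=\{1,\dots,K^*\}$, with all $k_j\le K^*$. So $\mathcal R_{\rm dtm}=\mathcal R^{(1)}$.

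Otherwise, choose $a<y<y'<b$, both outside $\mathcal Y$, with a point of $\mathcal Y$ between them. Then $D^\ell(y)<D^\ell(y')$ and $\mu_{\rm bd}((y',M])>0$. By the convergence of $\Xi_n$, there is eventually a candidate $l$ with

$$K(y')<l\le K(y),\qquad u_l>y'. \tag{6}$$

This candidate is not in $\mathcal R^{(1)}$. Since $y>a$, there is eventually also a candidate $j$ below $I$ with $u_j<y$. Then $l\le K(u_j)$, and (3) gives $\mathcal R_{\rm dtm}=\varnothing$.

These two cases are $D^\ell(a)=D^\ell(b)$ and $D^\ell(a)<D^\ell(b)$, respectively.

**Removing $L$.** By the strong Markov property, $D^\ell$ has the law of $D$ with $H$ replaced by the overshoot of $\Lambda$ above $\ell$. We have $\ell\ge\kappa L-\kappa M/(1-q)$. By Lemma B.1, the total variation distance between the laws of $D^\ell$ and $D$ therefore tends to zero as $L\to\infty$, uniformly over the possible laws of $\ell$. The statistics in the proposition do not depend on $L$, so all their subsequential limits have the stated joint law. ∎

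## Appendix C. Proofs of the main theorems

### C.1 Proof of Theorem 3.4

**Lemma C.1.** *Consider deterministic inputs $k_1,\dots,k_r$ to heterogeneous pruning, with $r\le\max_jk_j$. Suppose that along a sequence of such inputs*

$$\delta\to0,\qquad r\delta\to\infty,\qquad\max_j|k_j-r|=O(r\delta),\qquad(1-\sigma)/\delta\to x\in\mathbb R.$$

*Then $\delta^{-2}\big(1/|\mathcal R_{\rm hete}|-1/r\big)\Rightarrow x_+^2/Z^2$.*

*Proof.* Let $k_-$ and $k_+$ be the smallest and largest inputs. Run the martingale (4) in the time $v\ge0$ defined by

$$1/y=1/k_++\delta^2v.$$

It starts at $\sigma$. The values $y=k_-$ and $y=r$ correspond to times $O(1/(r\delta))=o(1)$.

While $\xi_jk_j<y\le k_j$, the $j$-th summand drops from $1/y$ to zero at rate $|dy|/y$. The predictable quadratic variation is therefore

$$d\langle\mathcal M\rangle=\delta^2\,\frac{\#\{j:\xi_jk_j<y\le k_j\}}{y}\,dv.$$

The fraction is at most $\mathcal M(y)$. For $y\le k_-$ it equals both $\mathcal M(y)$ and $J(y)/y$.

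Hence $\mathbb E\langle\mathcal M\rangle_v\le\sigma\delta^2v$. By Doob's inequality, $\mathcal M\to1$ in probability, uniformly on bounded $v$-intervals. So the martingale $(\mathcal M-\sigma)/\delta$ has predictable variation tending to $v$. Its jumps are at most $1/(k_+\delta)+\delta v$, which tends to zero. The martingale functional central limit theorem [EK86, Theorem 7.1.4] shows that it converges to standard Brownian motion. Thus $(\mathcal M-1)/\delta$ converges to Brownian motion started at $-x$.

Let $v^*$ be the first time at which $J(y)\ge y$. It corresponds to $y=|\mathcal R_{\rm hete}|$, so the quantity in the lemma is $v^*+o(1)$.

If $x>0$, then w.h.p. $J(y)/y\le\mathcal M(y)<1$ for all $y\ge k_-$. So $v^*$ is the first time that $\mathcal M\ge1$. It converges to the Brownian hitting time of $x$, whose law is that of $x^2/Z^2$.

If $x\le0$, the limiting process becomes positive at arbitrarily small positive times. Since $J(y)/y=\mathcal M(y)$ after time $o(1)$, we get $v^*\to0$ in probability. ∎

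**Parts 1 and 2.** By Lemma 2.1, $r\le\max_{j\in\mathcal R^{(1)}}k_j$. Also $r$ and all these $k_j$ lie in $[K(M),K(0)]$. Proposition 3.3(1) then gives

$$r/m\to\tau,\qquad\max_{j\in\mathcal R^{(1)}}|k_j-r|=O_P(m/n),\qquad1-\sigma=O_P(1/n).$$

The multipliers are independent of the data. We may therefore apply Lemma C.1 conditionally, using subsequences and Skorokhod's representation for these tight quantities.

For part 1, take $\delta=\max(1/n,\,m^{-2/3})$. Then $r\delta\to\infty$ and $r\delta^2\to0$. The lemma gives $1/|\mathcal R_{\rm hete}|-1/r=O_P(\delta^2)=o_P(1/r)$.

For part 2, take $\delta=1/n$. Proposition 3.3(2) identifies $x$ as $\Delta/\tau$. The statement for $m/n^2\to\lambda$ follows from $r/n^2\to\lambda\tau$.

**Part 3.** Put $g(y)=\mu_{\rm bd}((y,M])-\mu_{\rm in}((y,M])$. The function $D$ is a left-continuous step function with $D(0)=0$. If $d_y\ge0$ denotes its jump at $y\in[0,M)$, then

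$$\Delta=\sum_yd_y\,g(y). \tag{7}$$

If $g\le0$, then $\Delta\le0$.

Otherwise, right-continuity gives an interval $(y_1,y_2)$ on which $g\ge\epsilon>0$. The record values of $H+\Lambda$, including $H$ itself, form a stationary renewal process. So for some constant $C$, with positive probability a record falls in $(\kappa y_1,\kappa y_2)$ by time $C$.

After the first such record, with positive probability the process has no jump for a prescribed time $s$ and then passes $\kappa M$ within one more unit of time. On this event one jump of $D$ in $(y_1,y_2)$ is at least $s$, and the others sum to at most $C+1$. Thus $\Delta\ge\epsilon s-C-1$, which is positive for large $s$.

Finally, stationarity shows that $H+\Lambda(D(u))-\kappa u$ has the law of $H$. Wald's identity gives $(f-q)\,\mathbb ED(u)=\kappa u$, and the formula for $\mathbb E\Delta$ follows. ∎

### C.2 Proof of Theorem 3.5

If $m=o(n)$, the integer $K(0)-K(M)=O_P(m/n)$ vanishes w.h.p. Part 1 then follows from Lemma 2.1 and Proposition 2.2(1).

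For part 3, $D(a)=D(b)$ means that the stationary renewal process of records has no point in $[\kappa a,\kappa b)$. This has probability $\mathbb P(H>\kappa(b-a))$. Now apply Proposition 3.3(2).

For part 2, fix $a<y<y'<b$ and use Step 4 of Appendix B.2. At its jump times, $\Lambda^{(c)}$ is a nonlattice random walk with bounded steps and positive mean. Its strict ascending ladder heights are therefore nonlattice [Asm03, Chapter VIII]. By the renewal theorem, for large $L$ it has a strict record in $(\ell+\kappa y,\ \ell+\kappa y')$ with probability at least some $p>0$, whatever the law of $\ell$.

After the first such record, the next point is a test point of weight greater than $y'$ with probability

$$p'=\frac{c\,\mu_{\rm bd}((y',M])}{c+\nu((0,M])}>0.$$

The event that some strict record in this interval is followed by such a point is defined by strict inequalities. It is thus stable under small perturbations of $\ell$ and the points. Its finite-$n$ counterpart has probability at least $pp'-o(1)$.

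On that event, let $l$ be the rank of the test point. Then $\Gamma>W+y$ just to the right of $T_l$, and $\Gamma(t)<W+y'$ for all $t>T_l$. So $l$ satisfies (6). As before, w.h.p. some candidate below $I$ has weight less than $y$, and (3) gives $\mathcal R_{\rm dtm}=\varnothing$. ∎

### C.3 Proofs of Corollary 3.6 and Proposition 3.7

Under the hypotheses of the corollary, $g\ge0$ everywhere and $g>0$ on $(a,b)$. By (7), $\Delta>0$ almost surely on $\{D(a)<D(b)\}$. Given $\epsilon>0$, Proposition 3.3(2) therefore provides $\gamma>0$ with

$$\limsup\,\mathbb P\big(\mathcal R_{\rm dtm}\ne\mathcal R^{(1)},\ n(1-\sigma)\le\gamma\big)\le\epsilon.$$

If $\mathcal R_{\rm dtm}=\mathcal R^{(1)}$, then $\mathcal R_{\rm hete}=\mathcal R_{\rm dtm}$. If $n(1-\sigma)>\gamma$, Proposition 2.2(3) bounds the conditional mean of $|\mathcal R_{\rm hete}|$ by $2n^2/\gamma^2$. This proves the corollary.

For Proposition 3.7, the false discovery proportion of $\mathcal R_{\rm mar}$ is at most the sum of $1/((1-\varepsilon_n)k_j)$ over null members of its first-step set. By (1) at level $(1-\varepsilon_n)q$, this sum has mean at most $q$.

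Proposition 3.3(1) gives $1-K(M)/K(0)=O_P(1/n)$ at both levels. Together with Proposition 2.2(2), this proves part 1. Since $n\varepsilon_n\to\infty$, it also shows that at the lower level, w.h.p.

$$r\ge K(M)\ge(1-\varepsilon_n)K(0).$$

So $\mathcal R_{\rm mar}$ is its entire first-step set. That set and $\mathcal R_{\rm BH}$ each lie between initial segments of length $(\tau+o_P(1))m$, which proves part 2. ∎
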